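# A Rational Power Law for Leader Tracking with Polynomial Singular Input Gain Under Short Hold-Input DoS Attacks

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper determines the best order of tracking accuracy that causal control can achieve when a follower's input gain vanishes at some states and its controller link suffers Denial-of-Service (DoS) outages. The follower is a nonlinear integrator chain of order at least two. Its gain is a known polynomial, up to a positive factor, and it starts on the leader at a nonsingular state. Outages have bounded frequency and length at most $H$. The leader's state, its unknown input and the disturbance obey a fixed, sufficiently large bound. Two cases occur as $H\to0$. Either no controller achieves a small error even without attacks, or the optimal ultimate error has order $H$ when the actuator applies zero during outages and order $H^{1/\beta}$ when it holds its last input. The exponent $\beta\ge1$ is rational and depends only on the gain. Every such rational occurs. Holding the input is therefore never better in order, and a singular gain can make its accuracy exponent arbitrarily small.

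## 1 INTRODUCTION

Resilient control of multi-agent systems (MASs) must specify what an actuator does when an attacker blocks its commands. The Hold-Input Mechanism (HIM) keeps the last command, and the Zero-Input Mechanism (ZIM) applies zero. Khoshnevisan and Liu [1] combine HIM with neural estimation and a regularized inverse of the input gain. They aim at bounded tracking errors when the gain may be singular, and they argue that HIM is preferable to ZIM. We ask how small the error can be made by any design.

De Persis and Tesi [2] developed the standard frequency and duration model of DoS, and Feng and Tesi [3] obtained maximally resilient predictors for linear plants. Schenato [4] showed that neither mechanism dominates for linear plants with random losses. In extremum seeking, holding removes a bias that zeroing creates [5]. These works do not treat vanishing gains.

The accuracy attainable with held inputs is well studied for nonsingular gains. Levant [6] obtained integer powers of the sampling time, and Zapf et al. [7] prove optimal integer orders over all causal controllers for a disturbed double integrator. Tracking through singular points was studied by Hirschorn and Davis [8], Tomlin and Sastry [9] and, recently, Borisevich [10]. Those studies concern uninterrupted feedback. To our knowledge, the optimal accuracy when singularities and outages occur together has not been determined.

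The two effects interact. Crossing a region of small gain requires a large command, and an attacker can freeze that command while the gain grows back. Under Assumptions 1 and 2 below, for a follower that starts on the leader at a nonsingular state, and for a sufficiently large bound on the leader and the disturbance, our contributions are as follows.

1) **A classification of all polynomial gains.** If the zero set of the gain contains a *wall* (Section 2.3), the error cannot be made small. Otherwise the optimal ultimate errors satisfy
$$\mathcal E_{\rm ZIM}(H)\asymp H,\qquad \mathcal E_{\rm HIM}(H)\asymp H^{1/\beta}\qquad(H\to0), \tag{1}$$
where $\beta\ge1$ is a rational number defined by an escape-time integral.

2) **A lower bound for every causal controller.** No estimator, regularization or switching rule improves the orders in (1).

3) **A matching controller.** It needs only a bound on the nonlinearity and does not detect attacks.

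4) **Explicit exponents.** For an agent of order $n$, the gain $x_1^2+x_n^2$ gives $H^{1/n}$. Every rational $\beta\ge1$ occurs. Making the gain more degenerate can even improve the accuracy.

Section 2 formulates the problem and defines $\beta$. Section 3 proves the classification, and Section 4 computes examples. Sections 5 and 6 discuss the scope and conclude.

## 2 PROBLEM FORMULATION: SINGULAR GAIN UNDER DOS ATTACKS

Throughout, $|\cdot|$ is the maximum norm. Positive constants $c,C$, and those implied by $\asymp$, may depend on the fixed data. They never depend on $H$, on the scale $E$ introduced below, or on the attack. For a polynomial $P$, $\|P\|$ is its maximum modulus on the unit cube. We often use the equivalence of norms on polynomials of bounded degree.

### 2.1 Agent and leader modeling

Let $n\ge2$. Define $A$ by $Ax=(x_2,\dots,x_n,0)^T$, and let $B=(0,\dots,0,1)^T$. The follower and the leader obey
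$$\dot x=Ax+B\big(f(x)+b(x)u+\omega\big),\qquad \dot r=Ar+B\nu. \tag{2}$$
Here $f$ is locally Lipschitz, $\nu$ and $\omega$ are measurable, and $|r|,|\nu|,|\omega|\le M$. We write $x=(y,v)$ with $v=x_n$.

**Assumption 1:** The gain is known and has the form $b=b_0g$, where $g$ is a nonzero real polynomial and $b_0$ is positive and locally Lipschitz.

The initial state is $x(0)=r(0)=x^0$, where $x^0$ is fixed and $g(x^0)\ne0$.

**Remark 1:** The followers in [1] are dynamically decoupled and each uses the leader's state, so we study one follower. Its position offset is absorbed in $r$. Our model differs from [1] in two respects. The equations there have a constant gain, whereas ours can vanish. The leader there is a known autonomous system, whereas the future of $\nu$ is unknown here. Section 4.3 treats a known leader.

### 2.2 Denial of Service modeling

**Assumption 2:** The outages are disjoint intervals $[t_k,t_k+\Delta_k)$ with $\Delta_k\le H$. At most $n_0+t/\tau_D$ of them begin in any interval of length $t$, where $n_0\ge1$ and $\tau_D>0$ are fixed.

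Outside outages, $u$ equals the command $u_c$. During the $k$th outage, $u=u_c(t_k)$ under HIM and $u=0$ under ZIM.

A *scenario* consists of $\nu$, $\omega$ and the outages. A *causal controller* assigns a locally bounded measurable command to every scenario, so that scenarios agreeing on $[0,t)$ receive the same command on $[0,t]$. This includes adaptive laws and laws that use the states of neighbors. For either mechanism, define
$$\mathcal E(H)=\inf_{\text{controllers}}\ \sup_{\text{scenarios}}\ \limsup_{t\to\infty}|x(t)-r(t)|.$$
Finite escape counts as infinite error.

### 2.3 Singular gain specifications

We say that $g$ has a *wall* if the set of $y$ for which $g(y,\cdot)$ has a real zero has nonempty interior. Thus $x_n-x_1$ has a wall, while $x_1$ and $x_1^2+x_n^2$ do not.

Define the *escape times*
$$\theta_\pm(y,v;E)=\int_0^E\frac{dz}{1+|g(y,v\pm z)/g(y,v)|},\qquad \theta=\min(\theta_+,\theta_-), \tag{3}$$
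with $\theta_\pm=0$ if $g(y,v)=0$. With $y$ fixed, these are the times in which a unit disturbance and a frozen input of unit initial effect move $v$ by $\pm E$.

For $0<\tau\le E\le1$ and $p\in\mathbb R^n$, we use the chart
$$\Phi_p(s,\xi)=e^{\tau sA}p+D\xi,\qquad D=E\operatorname{diag}(\tau^{n-1},\dots,\tau,1).$$
Its last component is $p_n+E\xi_n$. The other components depend only on $\zeta=(s,\xi_1,\dots,\xi_{n-1})$ and are denoted by $Y_p(\zeta)$. Since $\tau AD=DA$,
$$\Phi_{\Phi_p(s,\xi)}(s',\xi')=\Phi_p(s+s',e^{s'A}\xi+\xi'). \tag{4}$$
A trajectory written as $x=\Phi_p(s,\xi)$, with $\dot s=1/\tau$, satisfies
$$d\xi/ds=A\xi+(\tau/E)B\dot v. \tag{5}$$

Let $Q_E(p)$ be the image of the unit cube under $Y_p$ when $\tau=E$. These are the usual anisotropic boxes of an integrator chain; compare [11]. For $K\ge1$, set
$$\Theta_K(E)=\inf_{|p|\le K}\ \sup_{y\in Q_{E/K}(p)}\ \inf_{|v-p_n|\le KE}\theta(y,v;E). \tag{6}$$
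Informally, the leader chooses $p$, the controller chooses a nearby $y$ at which to act, and the attacker chooses the value $v$ at which to freeze the input.

We use the following standard facts [12]. Finite infima and suprema of semialgebraic families are semialgebraic. A semialgebraic function satisfies a nonzero polynomial equation and is $C^1$ outside a proper algebraic set. A positive semialgebraic function of $E$ is asymptotic to a constant times a rational power of $E$ as $E\to0$.

**Lemma 1:** If $g$ has no wall, there are $K_0$ and a rational $\beta\ge1$ such that $\Theta_K(E)\asymp E^\beta$ as $E\to0$, for each fixed $K\ge K_0$.

**Proof:** No polynomial $g(y,\cdot)$ changes sign, since a sign change would persist for nearby $y$. Hence, when $g(y,v)\ne0$, the denominator in (3) is a polynomial $S\ge1$ on $\mathbb R$. We claim that
$$\int_0^E\frac{dz}{S(z)}\asymp\max_{I\subset[0,E]}\frac{|I|}{\max_I S}, \tag{7}$$
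where $I$ runs over closed intervals and the constants depend only on $\deg g$.

The lower bound is immediate, as is the case of constant $S$. Otherwise write $S=S_0\prod_i((z-\alpha_i)^2+w_i^2)$ with $w_i>0$. Where $\alpha_j$ is the nearest of the $\alpha_i$ to $z$,
$$|z-\alpha_i|+w_i\asymp\max\{|z-\alpha_j|,\ |\alpha_i-\alpha_j|+w_i\}.$$
So $[0,E]$ splits into boundedly many intervals, on each of which $S$ is comparable to a multiple of some $|z-\alpha_j|^{2k}$. If $k=0$, take $I$ to be the whole piece. If $k\ge1$, take the part where $|z-\alpha_j|$ is at most twice its minimum. In both cases the integral over the piece is at most $C|I|/\max_IS$. This proves (7).

Thus $\Theta_K(E)$ is comparable to a semialgebraic function $F(K,E)$. This function is positive. Indeed, each box contains a $y$ for which $g(y,\cdot)$ has no real zero and which also lies in the boxes of all nearby $p$. Compactness then gives a positive bound in (6).

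Therefore $F(K,E)\sim c_KE^{\beta_K}$ with $\beta_K$ rational. We have $\beta_K\ge1$ because $\theta\le E$, and $\beta_K$ is nondecreasing in $K$ by (6). Take a nonzero polynomial relation $R(K,E,F)=0$. For all but finitely many $K$ it is a nontrivial relation between $E$ and $F$, so two of its monomials have the same order in $E$. This confines $\beta_K$ to a finite set. Hence $\beta_K$ is eventually constant. ∎

## 3 OPTIMAL TRACKING ACCURACY

### 3.1 Analysis of the gain along a trajectory

Definition (3) fixes $y$, but $y$ moves during an outage. The next lemma removes this motion by a change of the last coordinate. Estimates of this kind are familiar from Lipschitz stratification [13]. We give a direct proof because we need constants that are uniform over all charts.

**Lemma 2:** There is a nonzero polynomial $\Pi$ on $\mathbb R^n$, depending only on $g$, such that for all $\delta,\Lambda>0$ there are $\epsilon\in(0,1]$ and $L$ with the following property. Take any chart and any $\ell\in\mathbb R$, and put $P(\zeta)=\Pi(Y_p(\zeta),\ell)$. Suppose that
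$$|\zeta_0|\le\Lambda,\qquad |P(\zeta_0)|\ge\delta\|P\|>0.$$
Let $U=\{\zeta:|\zeta-\zeta_0|\le\epsilon\}$, let $\zeta_*\in U$, and put $y_*=Y_p(\zeta_*)$. Then there is a map $Z:U\times\mathbb R\to\mathbb R$ such that:

(a) $Z(\zeta_*,v)=v$, $Z(\zeta,\ell)=\ell$, and $Z(\zeta,\cdot)$ is continuous and piecewise linear with slopes in $[1/2,2]$;

(b) $|Z(\zeta,v)-Z(\zeta',v)|\le L|v-\ell|\,|\zeta-\zeta'|$;

(c) $g(Y_p(\zeta),v)$ equals $g(y_*,Z(\zeta,v))$ times a factor in $[1/L,L]$.

**Proof:** Where the leading coefficient $g_d(y)$ is nonzero, write
$$g(y,v)=g_d(y)\prod_{j=1}^d\big(v-\alpha_j(y)-\mathrm i\,w_j(y)\big),$$
with the roots in lexicographic order. Put $\alpha_0=\ell$. Let $\psi$ run over the functions $g_d$, $w_j$ and $\alpha_i-\alpha_j$ of $(y,\ell)$, extended by zero where $g_d=0$. Each is semialgebraic, so it satisfies a squarefree polynomial equation $\sum_kR_k(y,\ell)\psi^k=0$. Define $\Pi$ as the product of $g_d$ and, for every $\psi$, the nonzero coefficients $R_k$, the discriminant, and a nonzero polynomial vanishing at the discontinuities of $\psi$.

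The degree of $P$ is at most $N=n\deg\Pi$. For small $\epsilon$, it therefore has no zero in the complex polydisc of radius $4\epsilon$ about $\zeta_0$. On this polydisc the roots of each equation are distinct holomorphic functions of $\zeta$. By continuity, $\psi$ agrees at real points with one of them, say $\phi$. Either $\phi\equiv0$ or $\phi$ has no zero, because either $R_0$ is a factor of $\Pi$ or $0$ is one of the distinct roots.

Suppose $\phi$ has no zero. Factoring along complex lines shows that, on the polydisc of radius $2\epsilon$, each nonzero $|R_k|$ is within a factor $2^N$ of its value at $\zeta_0$. At every point, the two largest terms of $\sum R_k\phi^k=0$ have comparable moduli. So $\log|\phi|$ stays within a bounded distance of a set of boundedly many numbers. By connectedness, its oscillation is bounded. Since it is harmonic, it is Lipschitz on the polydisc of radius $\epsilon$, with a uniform constant $L_1$.

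Decrease $\epsilon$ so that $2\epsilon L_1\le\log2$. On $U$, each $\psi$ now either vanishes identically or keeps its sign and varies by a factor of at most two. Let $Z(\zeta,\cdot)$ send each node $\alpha_j(\zeta)$ to $\alpha_j(\zeta_*)$, $0\le j\le d$, linearly between nodes and with slope one outside them. This gives (a). Comparing the factors of $g$ one at a time gives (c).

Let $V(\zeta,\cdot)$ be the inverse of $Z(\zeta,\cdot)$. For fixed $z$, $|V(\zeta,z)-\ell|$ is a nonnegative constant plus a fixed nonnegative combination of gaps between nodes. Hence
$$|V(\zeta',z)-V(\zeta,z)|\le2L_1|V(\zeta,z)-\ell|\,|\zeta-\zeta'|.$$
Taking $z=Z(\zeta,v)$ and using (a) gives (b). ∎

We record two consequences. First, along an absolutely continuous curve with $\zeta(t)\in U$, the function $z=Z(\zeta,v)$ satisfies, almost everywhere,
$$\dot z=\kappa\dot v+\rho,\qquad \tfrac12\le\kappa\le2,\qquad |\rho|\le L|v-\ell|\,|\dot\zeta|. \tag{8}$$
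Second, if there is no wall, then $g$ has no zero on $Y_p(U)\times\mathbb R$. By (c), one such zero would produce a zero above every point of $Y_p(U)$, and this set has nonempty interior.

### 3.2 Controller design and upper bound

The controller acts in short pulses, placed where Lemma 2 applies.

**Lemma 3:** There is $\Lambda\ge2$, depending only on $n$, such that for all $N,\delta_0,\sigma>0$ there are $\delta,\bar a>0$ with the following property. Let $|\xi^0|,|\xi^1|\le1$ and $s_1\in[1,2]$. Let $P$ have degree at most $N$ and satisfy
$$|P(0,\xi^0_1,\dots,\xi^0_{n-1})|\ge\delta_0\|P\|>0. \tag{9}$$
Then there is a piecewise constant $a(s)$, bounded by $\bar a$ and zero for $s\ge1-1/(2n)$, such that the solution of $d\hat\xi/ds=A\hat\xi+Ba$, $\hat\xi(0)=\xi^0$, satisfies
$$|\hat\xi|\le\Lambda\ \text{ on }[0,s_1],\qquad|\hat\xi(s_1)-\xi^1|\le\sigma,\qquad |P(\hat\zeta(s))|\ge\delta\|P\|\ \text{ whenever }a(s)\ne0.$$
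Here $\hat\zeta=(s,\hat\xi_1,\dots,\hat\xi_{n-1})$.

**Proof:** The vectors $e^{(s_1-k/n)A}B$, $0\le k<n$, form a Vandermonde basis. So jumps of $\hat\xi_n$ of bounded size at the times $k/n$ take $\xi^0$ to $\xi^1$. Delaying each jump by at most $\gamma$ changes the endpoint by $O(\gamma)$. Fix $\gamma<1/(4n)$ so that this change is at most $\sigma/2$.

Keep the first jump at $s=0$. A jump does not move $\hat\zeta$, and on the free arc after it $P(\hat\zeta(s))$ is a polynomial in $s$ of degree at most $nN$. The next window $[k/n,k/n+\gamma]$ therefore contains a time at which $|P|$ is at least $c(\gamma)$ times its value at the previous jump. Place the next jump there. All jumps then occur where $|P|\ge2\delta\|P\|$, for a uniform $\delta>0$.

Finally, replace each jump by a constant pulse of the same area and width $\gamma'$. This changes $\hat\zeta$ and the endpoint by $O(\gamma')$, and $\hat\zeta$ moves by $O(\gamma')$ during a pulse. A small uniform $\gamma'$ suffices. The bound $\Lambda$ depends only on the jump sizes. ∎

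Take $N=n\deg\Pi$. Call a state $x$ *regular* if $|\Pi(x)|\ge\delta_1\|\Pi\circ\Phi_x\|$, where $\delta_1$ is chosen next. By (4),
$$\|\Pi\circ\Phi_x\|\asymp\|\Pi\circ\Phi_p\|\quad\text{if }x=\Phi_p(s,\xi),\ |s|\le2,\ |\xi|\le1.$$
Hence there are $\delta_1,\delta_0\in(0,1]$ and $\sigma\in(0,1/8]$, depending only on $n$ and $N$, with two properties.

- If $(s_1,\xi^1)$ maximizes $|\Pi\circ\Phi_p|$ on $[1,2]\times\{|\xi|\le1/2\}$, then $\Phi_p(s_1,\xi)$ is regular for $|\xi-\xi^1|\le2\sigma$.
- If $x=\Phi_p(0,\xi^0)$ is regular and $|\xi^0|\le1$, then $P=\Pi(Y_p(\cdot),x_n)$ satisfies (9).

With these constants, Lemma 3 fixes $\Lambda,\delta,\bar a$, and Lemma 2 then fixes $\epsilon,L$.

---

**Algorithm 1:** Pulse control with parameters $E$, $\mu\in(0,1)$ and $\tau=\mu E$.

At the start $t_0$ of each cycle:

1. Set $p=r(t_0)$, $\xi^0=D^{-1}(x(t_0)-p)$, $\ell=v(t_0)$ and $P=\Pi(Y_p(\cdot),\ell)$. In the first cycle, use $P=1$ instead.
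2. Choose the maximizer $(s_1,\xi^1)$ described above, and take $a$ from Lemma 3.
3. For $s=(t-t_0)/\tau\in[0,s_1)$, send $u_c=a(s)/(\mu b(x(t)))$ if $a(s)\ne0$, and $u_c=0$ otherwise. Then start the next cycle.

---

**Theorem 1:** Let Assumptions 1 and 2 hold, let $g$ have no wall, and fix $M$. For all small $H$, Algorithm 1 with suitable parameters guarantees, in every scenario and for all $t\ge0$,
$$|x-r|\le CH\ \text{ under ZIM},\qquad |x-r|\le CH^{1/\beta}\ \text{ under HIM}.$$

**Proof:** Let $\bar f$ bound $|f|$ on $\{|x|\le M+1\}$, and put
$$C_1=e^2\big[2(\bar f+M)+(n_0+2)(3+\bar a)\big].$$
Fix $\mu$ so that
$$(C_1+\Lambda+1)\mu<\min\{\epsilon/4,\ \sigma,\ 1/(2n)\}.$$
From now on, constants may depend on $\mu$. Take $E=C_2H$ under ZIM and $E=C_2H^{1/\beta}$ under HIM, where the large constant $C_2$ is chosen last. In both cases $H\le E/C_2$. In particular, an outage lasts at most $\mu$ in the variable $s$.

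We show by induction that each cycle starts with $|\xi^0|\le1$, and that each cycle after the first starts at a regular state. Consider one cycle, stopped if $|\xi-\hat\xi|$ reaches $\epsilon/4$. Until then, for small $H$,
$$|x|\le M+1,\qquad|v-\ell|\le(\Lambda+2)E,\qquad|\dot\zeta|\le(\Lambda+1)/\tau. \tag{10}$$
The command is well defined and bounded. In the first cycle, this holds because $b(x)$ is within a factor two of $b(x^0)$. In later cycles it follows from Lemma 3 and the second consequence of Lemma 2.

We claim that $v$ changes by at most $3\tau$ during the part of any outage that lies in the stopped cycle.

If the applied input is zero, the change is at most $CH\le3\tau$. This covers ZIM. It also covers an outage that began in the previous cycle, since $a$ vanishes on a final interval longer than $\mu$. In the first cycle a held input has $|bu|\le4\bar a/\mu$, so the change is again at most $CH$.

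In the remaining case, a nonzero command is frozen at a time $t_k$ in a later cycle. Apply Lemma 2 with $\zeta_0$ equal to $\hat\zeta$ at that time. By the choice of $\mu$, $\zeta$ stays in $U$ during the outage. Choose a constant
$$K\ge\max\{K_0,\ M+1,\ (\Lambda+2)/\mu\}$$
so large that $Q_{\tau/K}(x(t_k))\subset Y_p(U)$. This is possible uniformly by (4). By (6) and Lemma 1, there is $y_*\in Y_p(U)$ such that
$$\theta(y_*,z;\tau)\ge cE^\beta\quad\text{whenever }|z-v(t_k)|\le K\tau. \tag{11}$$

Use this $y_*$ in Lemma 2, and put $z=Z(\zeta,v)$ and $z_0=z(t_k)$. By (a) and (10), $|z_0-v(t_k)|\le|v(t_k)-\ell|\le K\tau$. Since $|b(x(t_k))u|\le\bar a/\mu$, property (c), (8) and (10) give
$$|\dot z|\le C\big(1+|g(y_*,z)/g(y_*,z_0)|\big).$$
By (3) and (11), $z$ needs time at least $cE^\beta$ to move by $\tau$. This exceeds $H$ when $C_2$ is large. By (a) and (b), $v$ then changes by at most $2\tau+CH\le3\tau$. The claim follows.

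Each outage therefore changes $\xi_n-\hat\xi_n$ by at most $(3+\bar a)\mu$. For small $H$, at most $n_0+2$ outages meet the cycle. Outside them, (5) bounds the $s$-derivative of $\xi_n-\hat\xi_n$ by $\mu(\bar f+M)$. Integrating along the chain yields $|\xi-\hat\xi|\le C_1\mu<\epsilon/4$, so the cycle is never stopped.

At its end, $|\xi-\xi^1|\le2\sigma$. Thus the state is regular and $|\xi|\le3/4$. By (5), the leader's chart coordinate is at most $C_1\mu\le1/4$ throughout the cycle. Hence the next cycle starts with $|\xi^0|\le1$, and $|x-r|\le(\Lambda+2)E$ at all times. ∎

### 3.3 Lower bound for every causal controller

**Theorem 2:** Let Assumptions 1 and 2 hold. There is $M_0$ such that the following statements hold for every fixed $M\ge M_0$ and all small $H$.

(i) Under either mechanism, $\mathcal E(H)\ge H/2$.

(ii) If $g$ has no wall, then $\mathcal E_{\rm HIM}(H)\ge cH^{1/\beta}$.

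(iii) If $g$ has a wall, then $\mathcal E(H)\ge c$, even if outages are excluded.

**Proof:** Fix a controller. Start at any time $t_0$ at which $r=x^0$ and no outage is active. We continue the scenario until the error reaches the stated level, using at most three time units and at most one outage. The bounds on $r$ and $\nu$ will not depend on $M$. We can then steer the leader back to $x^0$ in time $\tau_D+1$ and repeat. For large $M$, this gives one admissible scenario in which the level is reached at arbitrarily late times.

For (i), start an outage of length $H$ and take $\nu=0$. Choose $\omega=\pm M$ with the sign of $b(x^0)u$, arbitrarily if $u=0$. While the error is below $H/2$, the gain keeps its sign and $\pm\dot v\ge1$. So the error reaches $H/2$ by the end of the outage.

This also proves (ii) when $\beta=1$. Suppose now that $\beta>1$ or that there is a wall. Use charts with $\tau=E$ small. We shall force the error to reach $\eta E$, where $\eta\in(0,1/8]$ does not depend on $E$. We may assume that it stays below this level in each scenario considered, and derive a contradiction.

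*Step 1: Choice of a crossing point.* If there is no wall, take $K=K_0$. By Lemma 1 there is $p$, with $|p|\le K$, such that every $y\in Q_{E/K}(p)$ admits a $v$ with
$$|v-p_n|\le KE,\qquad\theta(y,v;E)<C_0E^\beta. \tag{12}$$
If there is a wall, the smallest real zero of $g(y,\cdot)$ is semialgebraic, hence Lipschitz on some ball. Take $p$ on its graph above the center, and take $K$ large. Then the same statement holds with $g(y,v)=0$ in place of the second condition in (12).

Maximize $|\Pi\circ\Phi_p|$ over the cube of radius $K^{-n}$ about the origin. Write the image of a maximizer as $(y_*,\ell)$, with $y_*=Y_p(\zeta_*)$. Then $y_*\in Q_{E/K}(p)$, and Lemma 2 applies at $\zeta_0=\zeta_*$ with constants independent of $E$ and $M$.

Let $v_*$ correspond to $y_*$ in (12). We assume that $\theta=\theta_+$ there; otherwise reverse the signs below. Put $t_*=t_0+2$, and shift $s$ so that at $t_*$ it equals the first coordinate of $\zeta_*$. For trajectories with $\zeta\in U$ and $|v-v_*|\le2E$, equations (5) and (8) give
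$$|\rho|\le L_2:=L(K+3)^2.$$

*Step 2: The leader steers the follower.* Put $\tilde x=(y,r_n)$. By controllability, there is a trajectory $q$ of the integrator chain with
$$q(t_0)=\tilde x(t_0),\qquad q(t_*)=(y_*,v_*),\qquad \dot q_n=2L_2+2\ \text{ for }|t-t_*|\le1.$$
Both $q$ and $\dot q_n$ are bounded independently of $E$ and $M$. The deviation $\chi=D^{-1}(\tilde x-q)$ starts at zero and obeys
$$\frac{d\chi}{ds}=A\chi+B(\nu-\dot q_n)+AB\,\frac{v-r_n}{E}.$$
The last term is bounded by $\eta$. The chain sampled at unit intervals of $s$ is controllable, so we may take $\nu-\dot q_n$ to be a fixed stabilizing sample-and-hold feedback of $\chi$. This defines $\nu$ one interval at a time and gives $|\chi|\le C\eta$.

The follower therefore stays within $C\eta$ of $q$ in chart coordinates. Moreover, $r$ and $\nu$ are bounded independently of $M$.

*Step 3: The follower must use a large command.* Choose $\epsilon_1>0$ so that $q$ satisfies $|\zeta-\zeta_*|\le\epsilon/2$ and $|q_n-v_*|\le E$ for $|t-t_*|\le2\epsilon_1E$. Along $q$ on this interval, (8) gives $\dot z\ge1$, and $z(t_*)=v_*$.

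Fix $\eta$ small. On the same interval the follower then has $\zeta\in U$ and $|v-v_*|\le2E$, and its value of $z$ differs from that of $q$ by at most $C\eta E<\epsilon_1E$. So its $z$ passes from below $v_*$ to above $v_*$ while $|t-t_*|\le\epsilon_1E$.

Run this scenario with $\omega=-M$ and no outage. By absolute continuity, there are times $t_1$ in this last interval, with $z(t_1)$ arbitrarily close to $v_*$, at which (2) and (8) hold and $\dot z>0$. At such times $\dot v\ge-2L_2$. Take $M_0\ge2L_2+1+\max_{|x|\le K+1}|f|$. Then
$$b(x(t_1))\,u_c(t_1)\ge1. \tag{13}$$

If there is a wall, (c) shows that $b(x(t_1))$ can be made arbitrarily small. Then (13) contradicts the local boundedness of $u_c$. Fixing one small $E$ proves (iii).

*Step 4: The attacker freezes that command.* If there is no wall, $g(y_*,\cdot)$ has no zero, so $\theta_+(y_*,\cdot\,;E)$ is continuous. Choose $t_1$ so that $z_0=z(t_1)$ satisfies $\theta_+(y_*,z_0;E)<C_0E^\beta$.

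Change the scenario from $t_1$ onward by starting an outage of length $H$ and setting $\omega=M$. The leader keeps its feedback law. By causality, the held input satisfies (13). Provided $H\le\epsilon_1E$, property (c) and (8) give
$$\dot z\ge\tfrac12\big(1+b(x)u\big)\ge c_1\big(1+|g(y_*,z)/g(y_*,z_0)|\big)$$
during the outage, with $c_1$ independent of $E$.

Now specify $E$ by $C_0E^\beta=c_1H$. Since $\beta>1$, we have $H=o(E)$, so the proviso holds. By (3), $z$ increases by more than $E$ during the outage. However, $v$ changes by at most $2\eta E+CH$, because it stays within $\eta E$ of $r_n$. By (a) and (b), $z$ changes by at most $4\eta E+CH<E$. This contradiction proves (ii). ∎

Theorems 1 and 2 together give the classification and the orders (1).

## 4 EXAMPLES AND ANALYSIS

### 4.1 Every rational exponent occurs

Let $h(y)$ be any nonzero polynomial. If $g=h(y)$, then $\theta=E/2$ wherever $h\ne0$, so $\beta=1$. Singularities that do not involve the last state cost nothing in order, even when the gain changes sign.

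**Proposition 1:** Let $1\le j<n$, and let $k,m$ be positive even integers. The gain $g=h(y)(x_j^k+x_n^m)$ has no wall, and
$$\beta=\max\Big\{1,\ \frac{k(n+1-j)}m\Big\}.$$
In particular, every rational $\beta\ge1$ occurs for every $n\ge2$.

**Proof:** Zeros require $h(y)=0$ or $x_j=0$, so there is no wall. Let $h(y)\ne0$ and $w=|x_j|^{k/m}>0$. For $0\le z\le w$ we have $|g(y,v\pm z)|\le2^m|g(y,v)|$. Hence $\theta\ge c\min(E,w)$ for all $v$. Every box $Q_{E/K}(p)$ contains a point with $h\ne0$ and $|x_j|\ge cE^{n+1-j}$. This gives the lower bound on $\Theta_K$.

For the upper bound, take $p=0$ and $v=0$. Then $|x_j|\le E^{n+1-j}$ throughout the box, and
$$\theta\le\min\Big\{E,\ \int_0^\infty\frac{dz}{2+(z/w)^m}\Big\}\le C\min(E,w).\qquad∎$$

Table 1 lists the resulting orders for $n=3$, the order of the vehicle model in [1].

TABLE 1. OPTIMAL ERROR FOR THIRD-ORDER AGENTS ($M$ LARGE, $H\to0$)

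| Gain $g$ | ZIM | HIM |
|---|---|---|
| $1$ or $x_1$ | $H$ | $H$ |
| $x_2^2+x_3^2$ | $H$ | $H^{1/2}$ |
| $x_1^2+x_3^2$ | $H$ | $H^{1/3}$ |
| $x_1^{2k}+x_3^2$ | $H$ | $H^{1/(3k)}$ |
| $x_3^2$ (wall) | at least $c$ | at least $c$ |

By Assumption 1, the bounded gain $g/\sqrt{1+g^2}$ has the same orders as $g$. The loss under HIM therefore does not rely on unbounded gains.

### 4.2 A more degenerate gain can be more resilient

Let $n=2$ and
$$g_1=v^2+y^6,\qquad g_2=g_1\cdot\big((v^2-y^2)^2+y^6\big)^2.$$
Both vanish only at the origin, and $g_2/g_1\to0$ there. Proposition 1 gives $\beta=6$ for $g_1$.

**Proposition 2:** The gain $g_2$ has $\beta=4$. For large $M$, its optimal HIM error thus has order $H^{1/4}$, compared with $H^{1/6}$ for $g_1$.

**Proof:** For bounded $y\ne0$, the roots of $g_2(y,\cdot)$ are $\pm\mathrm iy^3$ and $\pm y\sqrt{1\pm\mathrm iy}$. The latter have imaginary parts of order $y^2$. If all roots are at distance at least $w$ from $v$, factorization gives $\theta\ge c\min(E,w)$. Hence $\theta\ge cE^3$ when $|y|\ge E/2$, and $\theta\ge cy^2$ when $|y|<E/2$ and $|v|\ge y^2$.

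If $|y|<E/2$ and $|v|<y^2$, then $g_2(y,v)\ge cy^{14}$. Also $g_2(y,z)\le Cy^{14}$ on both intervals $|z\pm y|\le y^2$. These lie on opposite sides of $v$, within distance $E$, so again $\theta\ge cy^2$. Every box contains a point with $|y|\ge(E/K)^2$. Therefore $\Theta_K\ge cE^4$.

Conversely, take $p=0$ and $v=|y|\le E^2$. Then $g_2(y,v)\le2y^{14}$ and $g_2(y,v+z)\ge16y^6z^4$ for $z\ge0$. So $\theta_+\le Cy^2\le CE^4$. ∎

The extra factor creates two wider regions of small gain. They slow the state after an input is frozen in the narrow region between them.

### 4.3 A leader known in advance

The obstruction can persist for a known autonomous leader, as used in [1].

**Proposition 3:** Let $n=2$, $f=0$ and $b=x_1^k+x_2^m$, with $k,m$ positive and even. For $0<E<1/2$, let
$$r_1(t)=E^2\sin(t/E)+E\cos(t/4).$$
Suppose that, from some initial state, a controller achieves $|x-r|<E/4$ for all large $t$ when $\omega=-1$ and there is no attack. Then a single HIM outage of length $CE^{2k/m}$, during which $\omega=1$, can cause finite escape. The constant $C$ depends only on $k$ and $m$.

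**Proof:** The position $x_1$ changes sign at arbitrarily late times, and eventually $|x_2-E\cos(t/E)|<E/2$. Within time $3\pi E$ after a late zero of $x_1$, the velocity $x_2$ therefore passes from negative to positive, while $|x_1|\le15E^2$.

Put $w=E^{2k/m}$. At some time during this passage, $0\le x_2\le w$ and $\dot x_2=bu-1>0$, so $u\ge cw^{-m}$. Freeze this input and set $\omega=1$. Then $\dot x_2\ge1+c(x_2/w)^m$, and $x_2$ escapes within time $Cw$. ∎

## 5 DISCUSSION

The results limit how far the approach of [1] can be extended to gains that vanish. Theorem 2 allows the controller to know $f$, so better neural approximation cannot improve the exponent. It also covers every regularized inverse. A command that is too small cannot cross the region of small gain, and a command that is large enough can be frozen.

The actuator mechanism does affect the exponent. When there is no wall and $\beta>1$, replacing HIM by ZIM restores the order $H$. For constant gains, including those in the equations of [1], the two mechanisms have the same order, and we do not compare their constants.

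Several limitations remain. Algorithm 1 uses a known gain, exact states and unsaturated continuous-time commands, and it starts with zero error. Theorem 2 uses a large $M$ so that the leader can reach and cross the worst part of the singular set. Proposition 3 treats one family of known leaders. The general exponent for a leader known in advance is not determined here.

## 6 CONCLUSION

For integrator-chain followers satisfying Assumptions 1 and 2, started on the leader at a nonsingular state, and with a sufficiently large bound on the leader and the disturbance, we determined the optimal order of tracking accuracy under short DoS outages. A wall in the zero set of the gain prevents accurate tracking. Otherwise ZIM gives order $H$ and HIM gives order $H^{1/\beta}$, where $\beta$ is the rational exponent of Lemma 1. Unknown gains and matrix-valued gains are natural next cases.
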